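# Estimating Sparse Distributions from Heterogeneous Clients with Limited Shared Randomness

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Privatized Random Hashing scheme of Ahn, Chen and Özgür uses public coins to estimate an $s$-sparse distribution on $d$ symbols from $b$-bit, $\varepsilon$-locally private messages. We ask how far the total number of public coins can be reduced without increasing the order of the sample size. Let the clients have different distributions, at average KL divergence at most $H$ from their mean, and let the goal be to estimate that mean to total variation $\alpha$. We show that non-interactive schemes need**

$$\big[\log_2 (sH/\alpha^2)-b\big]^+\pm O(1)$$

**shared bits, and that this many suffice. The formula covers every level of heterogeneity, from i.i.d. samples ($H=0$) to worst-case datasets ($H=\log s$). It assumes $\Lambda\max\{2^b,e^\varepsilon\}\le c\,s^{1-\Omega(1)}$ and $\alpha^2\log\Lambda\le c$, where $c$ is a small constant and $\Lambda$ is the ratio of the sample size to the known-support sample complexity. We also show that, if $e^\varepsilon\log(s/\alpha)\le s$, messages of $\log_2 s+O(1)$ bits remove the need for shared randomness, for every $d$ and $H$. The schemes are obtained by the probabilistic method.**

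## I. Introduction

Many protocols for private federated analytics begin with the server broadcasting a random seed. Privatized Random Hashing (PRH) [4] is an example: each client hashes its sample with a publicly drawn function and applies randomized response [15] to the result. The authors of [4] identify shared randomness as the price of this simplicity. They observe that $O(\log d)$ bits generate a suitable hash function [4, Remark 1], and they ask what private-coin schemes can achieve for sparse distributions.

Public coins also give PRH a property that the i.i.d. model does not reveal. When the clients have different distributions, its frequency estimates remain unbiased for their average. If the hash functions are fixed in advance, the differences between clients can align with them and create bias.

This paper quantifies the trade-off between seed length and heterogeneity. The main result is a lower bound for arbitrary channels and estimators. A variant of PRH matches it to within a constant number of bits over a wide range of parameters.

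### A. Notation and Setup

Let $2\le s\le d$, $b\ge1$, $\varepsilon\in(0,\infty]$ and $\alpha\in(0,1/2]$. Write $\Delta_{d,s}$ for the distributions on $[d]$ with at most $s$ nonzero entries. Client $i\in[n]$ holds an independent sample $X_i\sim p^{(i)}$, and the target is $\bar p\triangleq\frac1n\sum_i p^{(i)}$. Define

$$\mathcal P_H\triangleq\Big\{(p^{(i)})_{i\in[n]}\;:\;\bar p\in\Delta_{d,s},\ \ \frac1n\sum_i D(p^{(i)}\|\bar p)\le H\Big\}.$$

The average divergence is the mutual information between a random client's index and its sample, so it never exceeds $\log s$. Thus $\mathcal P_0$ is the model of [4], and $\mathcal P_{\log s}$ contains every fixed dataset with at most $s$ distinct symbols.

A *scheme with $r$ shared bits* has a public seed $U$ taking $m\triangleq2^r$ values. Given $U=u$, client $i$ passes $X_i$ through a channel $Q_{i,u}$, using private coins. Each channel has at most $2^b$ outputs and satisfies $\varepsilon$-local differential privacy (LDP):

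$$Q_{i,u}(y|x)\le e^\varepsilon Q_{i,u}(y|x')\qquad\text{for all }x,x',y.$$

The case $\varepsilon=\infty$ means no privacy constraint. The server computes $\hat p\in\mathbb R^d$ from $U$ and the messages. The data may depend on the scheme but are independent of $U$. Note that $r$ counts the shared bits of all clients together.

A scheme is *$\alpha$-accurate* on a class if $\Pr(\frac12\|\hat p-\bar p\|_1\le\alpha)\ge0.9$ for every member of the class. Let $r^*(H)$ be the least $r$ for which an $\alpha$-accurate scheme on $\mathcal P_H$ exists. Put

$$K\triangleq\min\{e^\varepsilon,(e^\varepsilon-1)^2,2^b,s\},\qquad M\triangleq\max\{2^b,e^\varepsilon\},$$

$$n_0\triangleq\frac{s^2}{\alpha^2K},\qquad \ell\triangleq\log\frac{ed}{s},\qquad \Lambda\triangleq\max\Big\{e,\frac n{n_0}\Big\}.$$

Logarithms without a subscript are natural, and $[z]^+=\max\{z,0\}$. The letters $c$ and $C$ denote small and large absolute constants, which may differ between statements. The symbol $\lesssim$ hides an absolute constant, and $\preceq$ is the positive semidefinite order.

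### B. Related Works

For i.i.d. samples, $O(n_0\ell)$ clients suffice with public coins, and this is optimal when $s=d$ or $\varepsilon=O(1)$ [2], [4]. Private-coin schemes attain the same order in those two cases [2], [3], [7], [16]. The medium-privacy scheme of [16] uses a public permutation. Under communication constraints alone, the factor $\ell$ can be removed for small $\alpha$ [8].

The closest lower bounds concern fixed datasets. Acharya and Sun [3] show that private-coin schemes with $b<\log_2d-2$ have $\ell_\infty$ error $\Omega(2^{-b})$. Their proof perturbs each client inside the kernel of its channel. Chen, Kairouz and Özgür [7] prove a related condition for consistency and discuss the shared randomness used per client. The kernel argument does not extend past $2^{r+b}\approx s$, where the $m$ channels of a client need no longer have a common kernel.

In the other direction, Newman's theorem [12] gives $r\le\log_2(n\log s)+O(1)$ for sparse datasets when $n\ge Cn_0\ell$. For $2^b\le s$, our upper bound is smaller by at least $\log_2s-O(1)$ bits.

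Optimal trade-offs involving public coins are known for i.i.d. goodness-of-fit testing [1]. The terms $\log_2\log s+2\log_2(1/\alpha)$ in our answer resemble the extractor seed bound of Radhakrishnan and Ta-Shma [13], though we use no reduction to it. The sensitivity of local protocols to small coordinated perturbations also underlies manipulation attacks [9]. In our setting every client follows the protocol.

### C. Overview of Results

The first result gives a scheme with a short seed. It is proved in Section II.

**Theorem 1** (Upper bound)**.** *If $n\ge Cn_0\ell$ and*

$$2^r\min\{2^b,s\}\ge C\,\frac{sH}{\alpha^2},$$

*then some scheme with $r$ shared bits is $\alpha$-accurate on $\mathcal P_H$.*

Taking $H=0$ shows that the sample bound of [4, Theorem 2] needs no public coins in any regime. The main result is the following converse, proved in Section III.

**Theorem 2** (Lower bound)**.** *Suppose $2^b\le cs$ and $\alpha^2\log\Lambda\le c$, and let*

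$$H_0\triangleq\max\Big\{\frac1{\log\Lambda},\ \log\frac{s}{\Lambda M}\Big\}.$$

*Every scheme with $r$ shared bits that is $\alpha$-accurate on $\mathcal P_H$ satisfies*

$$2^{r+b}\ge c\,\frac{s\min\{H,H_0\}}{\alpha^2}.$$

*This remains true if the success probability $0.9$ is lowered to $0.89$.*

Under these hypotheses, a private-coin scheme tolerates only $H=O(\alpha^22^b/s)$. Together, the two theorems determine the seed length.

**Corollary 1** (Optimal seed length)**.** *Fix $\omega\in(0,1)$. Suppose $n\ge Cn_0\ell$, $\Lambda M\le cs^{1-\omega}$ and $\alpha^2\log\Lambda\le c$. Then for all $H\in[0,\log s]$,*

$$r^*(H)=\Big[\log_2\frac{sH}{\alpha^2}-b\Big]^+\pm O_\omega(1).$$

*For the class of fixed datasets with at most $s$ distinct symbols, the optimal seed length is*

$$\log_2s+\log_2\log s+2\log_2(1/\alpha)-b\pm O_\omega(1).$$

For example, the hypotheses hold for large $s$ when $n=\lceil Cn_0\ell\rceil$, $M\le s^{0.9}$, $d\le\exp(s^{0.05})$ and $\alpha\le c/\sqrt{\log s}$. The non-sparse case $s=d$ is included.

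Within its range, the formula involves none of $d$, $\varepsilon$ and $n$. Message bits beyond $\lceil\varepsilon\log_2e\rceil$ do not improve the sample bound $n_0\ell$, yet each of them replaces one bit of the seed.

This exchange changes abruptly near $b=\log_2s$, as Section IV shows.

**Theorem 3** (Private coins above the threshold)**.** *If $2^b\ge Cs$, $e^\varepsilon\log(s/\alpha)\le s$ and $n\ge Cn_0\ell$, then $r^*(\log s)=0$.*

Suppose the conditions on $\varepsilon$ and $n$ in Theorem 3 hold and $\alpha^2\log\Lambda\le c$. At $2^b\approx cs$, Theorem 2 still requires $2\log_2(1/\alpha)-\log_2\log\Lambda-O(1)$ shared bits on $\mathcal P_{\log s}$. A constant number of further message bits replaces all of them. Hence the optimal private-coin message length on this class is $\log_2s\pm O(1)$. For comparison, the symmetric scheme of [16] sends $\log_2s+\log_2\ell+O(1)$ bits.

## II. Privatized Hashing with a Short Seed

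### A. Algorithm Description

Let $L$ be the largest power of two not exceeding $\min\{2^b,s\}$. Set $J\triangleq\min\{L,2^{\lceil\varepsilon\log_2e\rceil}\}$ and $T\triangleq L/J$. Randomized response on $[J]$ returns its input with probability

$$\tau\triangleq\frac{e^\varepsilon-1}{e^\varepsilon+J-1}$$

and a uniform symbol otherwise, with $\tau=1$ when $\varepsilon=\infty$. It is $\varepsilon$-LDP. Since $J\le2e^\varepsilon$, we have $\tau\ge(1-e^{-\varepsilon})/3$. Considering $\varepsilon<1$ and $\varepsilon\ge1$ separately gives

$$J\tau^2\gtrsim K.\tag{1}$$

The scheme is specified by a fixed table of functions $h_{i,u,v}:[d]\to[J]$, indexed by $[n]\times[m]\times[T]$. The seed $U$ is uniform. Client $i$ privately draws a uniform $V_i\in[T]$, applies randomized response to $h_{i,U,V_i}(X_i)$, and sends the result $Z_i$ together with $V_i$. There are $TJ\le2^b$ possible messages. The index $V_i$ plays the role of a cohort in [11].

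With $\gamma\triangleq\tau(1-1/J)$, the server forms the PRH statistics of [4]:

$$N(j)\triangleq|\{i:h_{i,U,V_i}(j)=Z_i\}|,\qquad \tilde p_j\triangleq\frac1\gamma\Big(\frac{N(j)}n-\frac1J\Big).$$

The estimate $\hat p$ keeps the $s$ largest entries of $\tilde p$ and sets the others to zero.

A direct calculation gives $\mathbb E[\tilde p\mid U=u]=\bar p+\beta_u$, where

$$\beta_u=\frac1n\sum_i\mathbb E_{x\sim p^{(i)}}w_{i,u}(x),$$

$$w_{i,u}(x)_j\triangleq\frac{\mathbb 1\{j\ne x\}}T\sum_v\frac{J\,\mathbb 1\{h_{i,u,v}(j)=h_{i,u,v}(x)\}-1}{J-1}.$$

Let $\|z\|_{(s)}$ denote the sum of the $s$ largest values of $|z_j|$.

**Lemma 1.** *Let $\eta\in(0,1)$, $nL\ge864s^2\ell/\eta^2$ and $mL\ge48sH/\eta^2$. There is a table for which $\frac1m\sum_u\|\beta_u\|_{(s)}\le\eta$ throughout $\mathcal P_H$.*

*Proof.* Let $\Sigma$ be the set of vectors in $\{0,\pm1\}^d$ with exactly $s$ nonzero entries. Then $\|z\|_{(s)}=\max_{\sigma\in\Sigma}\langle\sigma,z\rangle$ and $|\Sigma|\le e^{2s\ell}$. Let $\mathcal G\subset\Delta_{d,s}$ consist of the distributions whose entries are multiples of $1/(2s)$. Then $|\mathcal G|\le\binom ds8^s\le e^{4s\ell}$.

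Draw all table entries independently and uniformly. For $\boldsymbol\sigma\in\Sigma^m$, put

$$F_i(x)\triangleq\frac1m\sum_u\langle\sigma_u,w_{i,u}(x)\rangle.$$

Given the hash values of $x$, this is a sum of at most $mTs$ independent centered terms. Each has magnitude at most $1/(mT)$ and variance $1/((J-1)m^2T^2)$. Set $\lambda\triangleq\eta mL/(12s)\le mT$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives

$$\log\mathbb E\,e^{\lambda F_i(x)}\le\frac{2\lambda^2s}{mL}=\frac{\lambda\eta}6.$$

By independence across clients, the expectation of $\sum_{\boldsymbol\sigma}\sum_{q\in\mathcal G}\prod_i\mathbb E_{x\sim q}e^{\lambda F_i(x)}$ is at most $e^{6ms\ell+n\lambda\eta/6}$. Fix a table for which the sum is no larger. For all $\boldsymbol\sigma$ and all $q\in\mathcal G$,

$$\frac1{n\lambda}\sum_i\log\mathbb E_{x\sim q}e^{\lambda F_i(x)}\le\frac\eta6+\frac{72s^2\ell}{\eta nL}\le\frac\eta4.\tag{2}$$

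Applying (2) to $-\boldsymbol\sigma$ and a point mass shows that $-\frac1n\sum_iF_i(x)\le\eta/4$ for every $x$.

Now take a member of $\mathcal P_H$. Since $\sum_j\lceil s\bar p_j\rceil\le2s$, some $q\in\mathcal G$ satisfies $q\ge\bar p/2$. Define the distributions $q'\triangleq2q-\bar p$ and $\pi_i\triangleq(p^{(i)}+q')/2$. Joint convexity gives $D(\pi_i\|q)\le\frac12D(p^{(i)}\|\bar p)$. The variational inequality $\mathbb E_\pi f\le D(\pi\|q)+\log\mathbb E_qe^f$ and (2) then yield

$$\frac1n\sum_i\mathbb E_{\pi_i}F_i\le\frac H{2\lambda}+\frac\eta4.$$

As $p^{(i)}=2\pi_i-q'$, we obtain

$$\frac1m\sum_u\langle\sigma_u,\beta_u\rangle=\frac1n\sum_i\mathbb E_{p^{(i)}}F_i\le\frac H\lambda+\frac{3\eta}4\le\eta.$$

Maximizing over $\boldsymbol\sigma$ completes the proof. □

**Lemma 2.** *If $\|\beta_u\|_{(s)}\le1$ and $n\ge J\ell$, then*

$$\mathbb E\big[\|\tilde p-\bar p-\beta_u\|_{(s)}\mid U=u\big]\lesssim s\sqrt{\ell/(nK)}.$$

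*Proof.* Let $\nu\triangleq\bar p+\beta_u$, so that $\|\nu\|_{(s)}\le2$. Each $N(j)$ is a sum of independent Bernoulli variables, with total mean $\mu_j=n(1/J+\gamma\nu_j)$. Put $\mu\triangleq3n/J$ and $E_j\triangleq|N(j)-\mu_j|$.

Let $S_0$ index the $s$ largest values of $|\nu_j|$. Since $J\le s$, we have $\sum_{j\in S_0}\mu_j\le s\mu$. Hence $\sum_{j\in S_0}\mathbb EE_j\le s\sqrt\mu$.

For $j\notin S_0$ we have $|\nu_j|\le2/s$, so $\mu_j\le\mu$. With $\lambda\triangleq\sqrt{\ell/\mu}\le1$, it follows that $\mathbb Ee^{\lambda E_j}\le2e^{\lambda^2\mu}=2e^\ell$. Because $\lambda E_j\le2\ell+e^{\lambda E_j-2\ell}$, the $s$ largest $E_j$ outside $S_0$ have expected sum at most

$$\lambda^{-1}(2s\ell+2de^{-\ell})\le3s\sqrt{\mu\ell}.$$

Add the two bounds, divide by $\gamma n$, and use (1). □

### B. Proof of Theorem 1

Apply Lemma 1 with $\eta=\alpha/60$. Its hypotheses hold because $L\ge\frac12\min\{2^b,s\}\ge K/2$. By Markov's inequality, $\|\beta_U\|_{(s)}\le\alpha/3$ with probability at least $0.95$. For each such seed, Lemma 2 bounds the fluctuation by $\alpha/3$ with probability at least $0.95$. Thus $z\triangleq\tilde p-\bar p$ satisfies $\|z\|_{(s)}\le2\alpha/3$ with probability at least $0.9$.

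Let $\hat S$ be the set kept by the server, and let $S\supseteq\operatorname{supp}\bar p$ have size $s$. Then

$$\tilde p(S\setminus\hat S)\le\tilde p(\hat S\setminus S)=z(\hat S\setminus S),$$

so $\bar p(S\setminus\hat S)\le2\|z\|_{(s)}$. Therefore $\|\hat p-\bar p\|_1\le3\|z\|_{(s)}\le2\alpha$. □

## III. A Lower Bound on the Seed Length

We construct random client distributions on $[s]$. They contain a signal $\theta_0$, which moves $\bar p$, and one decoy $\theta_u$ for each seed. To first order, the messages under seed $u$ depend on this pair only through $\theta_0+\theta_u$.

The decoys are independent, so their variances add, and the total is of order $\alpha^2m2^b/s$. When this exceeds one, a linear perturbation would produce negative probabilities. We then exponentiate the sum of the decoys and show that the private channels reveal little about the nonlinearity.

Throughout this section $L=2^b$, and $W_{i,u}$ is the $L\times s$ matrix with entries $Q_{i,u}(y|x)$, $x\in[s]$. Its columns sum to one, that is, $\mathbf 1^\top W_{i,u}=\mathbf 1^\top$.

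### A. Construction

The first lemma finds low-rank decoys whose sum is small in every direction.

**Lemma 3.** *Let $W_1,\dots,W_m$ have $s$ columns and rank at most $L$. There are symmetric matrices $B,A_1,\dots,A_m$, with eigenvalues in $[0,1]$, such that*

$$W_uA_u=W_uB,\qquad \operatorname{tr}A_u\le L,\qquad \operatorname{tr}(I-B)\le\min\{s/2,\,mL\},$$

$$\sum_uA_u\preceq\frac{2mL}sI.$$

*Proof.* If $mL\le s/2$, let $B$ be the orthogonal projection onto $\bigcap_u\ker W_u$, and let $A_u=0$.

Otherwise, let $\mathcal K$ be the compact convex set of tuples satisfying every condition but the last. Take any $\rho\succeq0$ with trace one. At least $s/2$ of its eigenvalues are at most $2/s$. Let $B$ project onto the span of the corresponding eigenvectors, and let $A_u$ project onto the row space of $W_uB$.

That row space lies in the range of $B$. Hence $W_uA_u=W_uBA_u=W_uB$, the tuple lies in $\mathcal K$, and $\operatorname{tr}(\rho A_u)\le2L/s$. By the minimax theorem,

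$$\min_{\mathcal K}\lambda_{\max}\Big(\sum_uA_u\Big)=\max_\rho\min_{\mathcal K}\sum_u\operatorname{tr}(\rho A_u)\le\frac{2mL}s.\qquad\square$$

Apply Lemma 3 to each client to obtain $B_i$ and $A_{i,u}$. Set

$$a\triangleq1200\alpha,\qquad t^2\triangleq2a^2mL/s.$$

Let $\delta>0$ be a small absolute constant, fixed at the end of the proof. The constant $c$ of Theorem 2 is chosen small in terms of $\delta$. Constants hidden by $\lesssim$ depend on neither.

Assume, for contradiction, that $mL<cs\min\{H,H_0\}/\alpha^2$. Then

$$a^2\le\delta,\qquad L\le\delta s,\qquad t^2\le\delta\min\{H,H_0\}.\tag{3}$$

Draw $\theta_0,\dots,\theta_m\sim\mathcal N(0,I_s)$ and $z_i\sim\mathcal N(0,t^2I-a^2\sum_uA_{i,u}^2)$, all independently. These covariances are positive semidefinite because $A_{i,u}^2\preceq A_{i,u}$. Define

$$G_i\triangleq a\sum_{u=1}^mA_{i,u}\theta_u+z_i.$$

For each $i$, the coordinates of $G_i$ are independent copies of $g\sim\mathcal N(0,t^2)$.

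Fix a smooth $\phi:\mathbb R\to[\frac12,\frac32]$ such that $\phi-1$ is odd, $0\le\phi'\le1$, and $\phi(z)=1+z$ for $|z|\le\frac14$. Let $g'$ be a centered Gaussian with variance at most $2\cdot1200^2c/\log\Lambda$. Since $\Lambda\ge e$, the Gaussian tail bound gives, for small $c$,

$$\mathbb E(\phi'(g')-1)^2\le\Pr(|g'|>\tfrac14)\le\frac\delta{4\Lambda}.\tag{4}$$

This applies to each coordinate of $aB_i\theta_0$.

We next choose a smooth function $\psi\ge0$. With $v_0\triangleq\operatorname{Var}\psi(g)$ and $v_1\triangleq\operatorname{Var}\psi'(g)$, we require

$$\begin{gathered}\mathbb E\psi(g)=\mathbb E\psi'(g)=1,\qquad \mathbb E[\psi(g)\log\psi(g)]\le4t^2,\\ v_0\le\delta s,\qquad v_1\min\{s,M\}\le\delta s/\Lambda.\end{gathered}\tag{5}$$

*a) Case $H_0=1/\log\Lambda$:* Here (4) also applies to $g$, so $\mathbb E\phi'(g)\ge\frac12$. Take $\psi\triangleq1+(\phi-1)/\mathbb E\phi'(g)$, which has values in $[0,2]$. Then $v_1\le\delta/\Lambda$ and $\mathbb E[\psi\log\psi]\le v_0\le\min\{1,4t^2\}$.

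*b) Case $H_0=\log(s/(\Lambda M))$:* Take $\psi(z)\triangleq e^{z-t^2/2}$. Then $\mathbb E[\psi\log\psi]=t^2/2$, and by convexity

$$v_0=v_1=e^{t^2}-1\le e^{\delta H_0}-1\le\delta e^{H_0}=\frac{\delta s}{\Lambda M}.$$

So (5) holds in both cases. Applying $\phi$ and $\psi$ coordinatewise, define

$$f_i\triangleq\phi(aB_i\theta_0)+\psi(G_i),\qquad F_i\triangleq\mathbf 1^\top f_i,\qquad p^{(i)}\triangleq f_i/F_i.$$

Every entry of $f_i$ is at least $\frac12$, so $F_i\ge s/2$.

**Lemma 4.** *The tuple $(p^{(i)})$ lies in $\mathcal P_H$ with probability at least $1-10\delta$.*

*Proof.* For nonnegative vectors, let $\tilde D(f\|h)\triangleq\sum_x(f_x\log(f_x/h_x)-f_x+h_x)$. Put $f_0\triangleq\phi(a\theta_0)+\mathbf 1$, and let $q$ be its normalization. Then

$$\begin{aligned}F_i\,D(p^{(i)}\|q)&\le\tilde D(f_i\|f_0)\\&\le\tilde D\big(\phi(aB_i\theta_0)\,\|\,\phi(a\theta_0)\big)+\tilde D\big(\psi(G_i)\,\|\,\mathbf 1\big).\end{aligned}$$

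The first step drops the nonnegative divergence between the total masses. The second is the log-sum inequality.

Since $\tilde D(f\|h)\le\sum_x(f_x-h_x)^2/h_x$, the first term is at most $2a^2\|(I-B_i)\theta_0\|_2^2$. Its mean is at most $2a^2mL=st^2$. By (5), the second term has mean at most $4st^2$. Hence $\mathbb ED(p^{(i)}\|q)\le10t^2\le10\delta H$. Finally, $\sum_iD(p^{(i)}\|\bar p)\le\sum_iD(p^{(i)}\|q)$, and Markov's inequality applies. □

### B. What One Seed Reveals

Fix a seed $u$, and let $\xi\triangleq(\theta_0-\theta_u)/\sqrt2$. Let $\zeta$ collect $\theta_0+\theta_u$, the other decoys, all the $z_i$, and the server's private coins. Then $\xi\sim\mathcal N(0,I_s)$ is independent of $\zeta$. We reveal $\zeta$ to the server, and $\nabla$ denotes differentiation in $\xi$ with $\zeta$ fixed.

Consider one client and drop the indices $i,u$. Set

$$\Phi\triangleq\operatorname{diag}\phi'(aB\theta_0),\qquad \Psi\triangleq\operatorname{diag}\psi'(G),\qquad R\triangleq(\Phi-I)B-(\Psi-I)A.$$

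Then $\nabla f=\frac a{\sqrt2}(B-A+R)$. Lemma 3 gives $W(B-A)=0$, and hence $\mathbf 1^\top(B-A)=0$. It follows that

$$\nabla p=\frac a{\sqrt2F}\big[B-A+(I-p\mathbf 1^\top)R\big],\tag{6}$$

$$\nabla(Wp)=\frac a{\sqrt2F}\,W(I-p\mathbf 1^\top)R.\tag{7}$$

Thus the messages are sensitive to $\xi$ only through $R$. For every deterministic $\Gamma\succeq0$, we claim that

$$\mathbb E\operatorname{tr}(R^\top\Gamma R)\le\frac{2\delta}\Lambda\operatorname{tr}\Gamma+2v_1\min\Big\{\operatorname{tr}\Gamma,\ L\max_x\Gamma_{xx}\Big\}.\tag{8}$$

To see this, separate the two terms of $R$ at the cost of a factor $2$. Since $B^2\preceq I$, the first contributes at most $\sum_x\Gamma_{xx}\mathbb E(\Phi_{xx}-1)^2$, which (4) controls. The diagonal entries of $\Psi-I$ are independent and centered, so the second contributes exactly $v_1\sum_x\Gamma_{xx}(A^2)_{xx}$. The claim follows from $(A^2)_{xx}\le1$ and $\operatorname{tr}A^2\le L$.

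The next lemma combines (8) with trace bounds of the kind developed in [5], [6].

**Lemma 5.** *Let $Y_1,\dots,Y_n$ be the messages under seed $u$. The score $\mathsf S\triangleq\sum_i\nabla\log(W_{i,u}p^{(i)})_{Y_i}$ satisfies $\mathbb E\|\mathsf S\|_2^2\lesssim\delta s$.*

*Proof.* Fix a client and discard any zero rows of $W$. Let $w_y$ be row $y$, let $\bar w_y$ be the average of its entries, and let $q\triangleq Wp$. Then $\sum_y\bar w_y=1$ and $q_y\ge s\bar w_y/(2F)$.

We construct $\Gamma\succeq0$, depending only on $W$, such that for all $z\in\mathbb R^s$,

$$\sum_y\frac{(w_y^\top z-q_y\mathbf 1^\top z)^2}{q_y}\le\frac{2F}s\,z^\top\Gamma z,\tag{9}$$

and such that $\operatorname{tr}\Gamma\le12sK$ and $L\max_x\Gamma_{xx}\le12KM$.

If $\varepsilon\ge1$, take $\Gamma\triangleq\sum_yw_yw_y^\top/\bar w_y$. The left side of (9) equals $\sum_y(w_y^\top z)^2/q_y-(\mathbf 1^\top z)^2$, so (9) holds. Privacy gives $\Gamma_{xx}\le e^\varepsilon$, and $w_y(x)^2\le w_y(x)$ gives $\operatorname{tr}\Gamma\le sL$. In this case $K=\min\{e^\varepsilon,L\}$ and $KM=Le^\varepsilon$, so both bounds follow.

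If $\varepsilon<1$, then $w_y(x)$ and $q_y$ both lie within $(e^\varepsilon-1)\bar w_y$ of $\bar w_y$. Therefore (9) holds with

$$\Gamma\triangleq2\sum_y\frac{(w_y-\bar w_y\mathbf 1)(w_y-\bar w_y\mathbf 1)^\top}{\bar w_y}+2(e^\varepsilon-1)^2\mathbf 1\mathbf 1^\top.$$

Its diagonal entries are at most $4(e^\varepsilon-1)^2\le12K$, which again gives both bounds.

Now apply (9) to each column of $R$. By (7), $F\ge s/2$, (8) and (5),

$$\mathbb E\sum_y\frac{\|\nabla q_y\|_2^2}{q_y}\le\frac{2a^2}{s^2}\,\mathbb E\operatorname{tr}(R^\top\Gamma R)\le\frac{96\,\delta a^2K}{s\Lambda}.$$

Given $(\xi,\zeta)$, the clients' scores are independent and centered. Summing over the $n\le\Lambda s^2/(\alpha^2K)$ clients proves the lemma. □

The target, in contrast, depends strongly on $\xi$. Let $\bar B\triangleq\frac1n\sum_iB_i$ and $\kappa\triangleq2\sqrt2\,s/a$.

**Lemma 6.** $\mathbb E\big\|\kappa(\bar p-\mathbb E[\bar p\mid\zeta])-\bar B\xi\big\|_1\lesssim\sqrt\delta\,s$.

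*Proof.* For each client, (6) gives

$$\kappa\nabla p-B=\Big(\frac{2s}F-1\Big)B+\frac{2s}F\big(R-p\mathbf 1^\top R-A\big).$$

Using $|\phi(z)-1|\le|z|$, (3) and (5), we have $\mathbb E(F-2s)^2\le s^2a^2+sv_0\le2\delta s^2$. Also $F\ge s/2$, $\|B\|_{\mathrm F}^2\le s$ and $\|A\|_{\mathrm F}^2\le L\le\delta s$.

Since $L\le\min\{s,M\}$, (5) gives $v_1L\le\delta s$. Taking $\Gamma=I$ and $\Gamma=\mathbf 1\mathbf 1^\top$ in (8) then bounds both $\mathbb E\|R\|_{\mathrm F}^2$ and $\mathbb E\|\mathbf 1^\top R\|_2^2$ by $4\delta s$. As $\|p\|_2\le1$, we conclude that $\mathbb E\|\kappa\nabla p-B\|_{\mathrm F}^2\lesssim\delta s$.

By convexity, the same bound holds for $\kappa\nabla\bar p-\bar B$. Conditionally on $\zeta$, apply the Gaussian Poincaré inequality $\operatorname{Var}h(\xi)\le\mathbb E\|\nabla h(\xi)\|_2^2$ to each coordinate of $\kappa\bar p-\bar B\xi$. The vector in the lemma then has expected squared Euclidean norm $O(\delta s)$. The Cauchy–Schwarz inequality finishes the proof. □

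### C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* By Lemma 4, the scheme achieves $\|\hat p-\bar p\|_1\le2\alpha$ on the random instance with probability at least $0.89-10\delta$. The instance is independent of $U$, so the same holds for some fixed seed $u$. Define $\xi$ and $\zeta$ for that seed, and let

$$\hat z\triangleq\kappa(\hat p-\mathbb E[\bar p\mid\zeta]),\qquad \sigma\triangleq\operatorname{sign}(\hat z)\in\{\pm1\}^s.$$

Note that $2\alpha\kappa\le s/200$. For small $\delta$, Lemma 6 and Markov's inequality show that the event

$$\mathcal E\triangleq\{\|\hat z-\bar B\xi\|_1\le s/100\}$$

has probability at least $0.88$.

On $\mathcal E$ we have $\langle\sigma,\bar B\xi\rangle\ge\|\bar B\xi\|_1-s/50$. Off $\mathcal E$ we have $\langle\sigma,\bar B\xi\rangle\ge-\|\bar B\xi\|_1$. Let $\varrho$ be the sum of the Euclidean norms of the rows of $\bar B$, so that $\varrho\ge\operatorname{tr}\bar B\ge s/2$. Then $\mathbb E\|\bar B\xi\|_1=\sqrt{2/\pi}\,\varrho$, and Cauchy–Schwarz gives $\mathbb E[\|\bar B\xi\|_1\mathbb 1_{\mathcal E^c}]\le\sqrt{0.12}\,\varrho$. Therefore

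$$\mathbb E\langle\sigma,\bar B\xi\rangle\ge\big(\sqrt{2/\pi}-2\sqrt{0.12}\big)\varrho-\frac s{50}\ge0.03\,s.$$

On the other hand, $\sigma$ is a function of $(Y^n,\zeta)$. As in the proof of the van Trees inequality [10], integration by parts in $\xi$ and Lemma 5 give

$$\mathbb E\langle\bar B\sigma,\xi\rangle=\mathbb E\langle\bar B\sigma,\mathsf S\rangle\le\sqrt{s\,\mathbb E\|\mathsf S\|_2^2}\lesssim\sqrt\delta\,s.$$

The integration is valid because the message space is finite and the likelihoods are smooth and bounded, with derivatives of at most exponential growth. The last two displays contradict each other once $\delta$ is small enough. □

*Proof of Corollary 1.* Both upper bounds follow from Theorem 1. The hypotheses give $H_0\ge\omega\log s\ge\omega H$, so Theorem 2 gives the lower bound on $r^*(H)$.

Now suppose a scheme is $\alpha$-accurate on fixed datasets. Under any member of $\mathcal P_{\log s}$, the empirical distribution has expected $\ell_1$ distance at most $\sqrt{s/n}\le\alpha/50$ from $\bar p$. The scheme is therefore $2\alpha$-accurate on $\mathcal P_{\log s}$ with success probability $0.89$. Apply Theorem 2 with accuracy $2\alpha$, which increases $\Lambda$ by a factor of at most $4$. □

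## IV. Private Coins Above the Threshold

We now prove Theorem 3. With $Cs$ possible messages, most clients' channels can be inverted on any given set of $2s$ symbols. This removes their bias without a seed.

*a) Encoding:* Let $J\triangleq2^{\lceil\varepsilon\log_2e\rceil}$ and define $\tau$ as before. Then (1) holds, and $s/J\ge\frac12\log(s/\alpha)\ge\frac12$. Put $w\triangleq\lceil C_1s/J\rceil$ and $T\triangleq C_2w$, for large integer constants $C_1,C_2$. Identify $[J]$ with $[J/2]\times\{\pm1\}$.

Client $i$ has fixed functions $g_i:[d]\to[J/2]$ and $\chi_{i,v}:[d]\to\{\pm1\}$ for $v\in[T]$. It draws $v$ privately and uniformly, and sends $v$ with the randomized response of $(g_i(X_i),\chi_{i,v}(X_i))$. There are $TJ=O(s)$ possible messages.

For $S\subseteq[d]$ with $|S|\le2s$, define the blocks $S_{i,k}\triangleq S\cap g_i^{-1}(k)$. Let $\chi_{i,v,k}$ be the restriction of $\chi_{i,v}$ to $S_{i,k}$, and put

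$$\Omega_{i,k}\triangleq\frac1T\sum_v\chi_{i,v,k}\chi_{i,v,k}^\top.$$

Call client $i$ *good for $S$* if every nonempty block satisfies $|S_{i,k}|\le w$ and $\Omega_{i,k}\succeq I/2$.

**Lemma 7.** *The functions can be chosen so that, for every $S$ with $|S|\le2s$, all but $\alpha n/4$ clients are good for $S$.*

*Proof.* Choose the functions independently and uniformly. A block has mean size at most $4s/J$, so by the Chernoff bound its size exceeds $w$ with probability at most $2^{-w}$.

A $T\times w'$ matrix of independent signs has least singular value at least $\sqrt T-C(\sqrt{w'}+z)$ with probability at least $1-2e^{-z^2}$ [14, Theorem 4.6.1]. Take $z=\sqrt w$. For large $C_2$, a block of size at most $w$ then has $\Omega_{i,k}\succeq I/2$ except with probability $2e^{-w}$.

There are $J/2\le s$ blocks. Hence a client fails to be good with probability at most $3s2^{-w}\le\alpha/8$, for large $C_1$. By Hoeffding's inequality, more than $\alpha n/4$ clients fail with probability at most $e^{-n\alpha^2/32}$. There are at most $e^{2s\ell}$ sets $S$, and $n\alpha^2\ge Cs\ell$, so a union bound applies. □

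*b) Decoding:* Suppose client $i$ is good for $S$ and sends $(v,k,y)$. Let

$$Z_i^S\triangleq\tau^{-1}y\,\Omega_{i,k}^{-1}\chi_{i,v,k},$$

padded with zeros outside $S_{i,k}$. Let $Z_i^S=0$ if the block is empty or the client is not good. Define $\tilde p^S\triangleq\frac1n\sum_iZ_i^S$. The server outputs any $\hat p\in\Delta_{d,s}$ such that

$$\|\tilde p^S-\hat p\|_1\le\alpha\quad\text{for all }S\supseteq\operatorname{supp}\hat p\text{ with }|S|\le2s.\tag{10}$$

If there is none, the output is arbitrary.

*Proof of Theorem 3.* Let $S\supseteq\operatorname{supp}\bar p$, and let client $i$ be good for $S$. The uniform branch of randomized response contributes zero mean, by the symmetry of $y$. The truthful branch gives $\mathbb E[Z_i^S\mid X_i=x]=\Omega_{i,k}^{-1}\Omega_{i,k}e_x=e_x$, where $k=g_i(x)$ and $e_x$ is a standard basis vector. By Lemma 7, $\|\mathbb E\tilde p^S-\bar p\|_1\le\alpha/4$.

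For $\sigma\in\{\pm1\}^S$ we have $|\langle\sigma,Z_i^S\rangle|\le2w/\tau$. The reported block $k$ is independent of $v$. Writing $\sigma_k$ for the restriction of $\sigma$ to that block, we get

$$\mathbb E\langle\sigma,Z_i^S\rangle^2=\tau^{-2}\,\mathbb E\big[\sigma_k^\top\Omega_{i,k}^{-1}\sigma_k\big]\le2w/\tau^2\lesssim s/K.$$

Bernstein's inequality now gives

$$\Pr\big(\langle\sigma,\tilde p^S-\mathbb E\tilde p^S\rangle>\alpha/2\big)\le e^{-cn\alpha^2K/s}.$$

There are at most $4^se^{2s\ell}$ pairs $(S,\sigma)$. Since $n\ge Cn_0\ell$, a union bound shows that $\bar p$ satisfies (10) with probability at least $0.9$. On that event, take $S=\operatorname{supp}\bar p\cup\operatorname{supp}\hat p$. The triangle inequality gives $\|\hat p-\bar p\|_1\le2\alpha$. □

## V. Conclusion and Open Problems

At the sample size of [4], the need for public coins comes from heterogeneity. In the range of Corollary 1, the largest tolerable heterogeneity is of order $\min\{\alpha^22^{r+b}/s,\ \log s\}$, and privatized hashing from a fixed table attains it. Under the conditions of Theorem 3, messages of $\log_2s+O(1)$ bits tolerate arbitrary heterogeneity with no seed.

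Several questions remain. Suppose the hypotheses of Theorem 2 hold and $n\ge Cn_0\ell$, but $\Lambda M$ is close to or above $s$, as it is without privacy. Our bounds can then differ by $\log_2\log s+\log_2\log\Lambda+O(1)$ bits, and we do not know which is correct. Our tables are not explicit, and the decoder of Section IV uses exhaustive search. It would be useful to attain the same bounds with explicit and efficient schemes.
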